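# THE OPTIMAL NUMBER OF SENSORS FOR IDENTIFYING CORRELATED SOURCES WITH A SPARSE COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine, up to a constant factor, how many sensors a linear array needs to identify correlated sources from its exact output covariance. If the source covariance matrix has at most $k$ nonzero entries, with at most $d$ in each row, then $O(\sqrt k+d)$ sensors suffice. For $d\le k/3$ this order is also necessary. One array works for all directions, correlation patterns and correlation values, without a grid or a separation condition. It consists of four uniform subarrays and some free sensors, and almost every choice of the spacings and free positions works. For directions on a uniform grid, we give an explicit array of the same order and a recovery algorithm which takes polynomially many exact arithmetic operations.

***Index Terms*—** Compressive covariance sensing, correlated sources, sparse arrays, identifiability, harmonic retrieval

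## 1. INTRODUCTION

Let $\boldsymbol x\in\mathbb C^N$ collect the zero-mean signals of $N$ narrowband sources, with covariance matrix $\mathbf X$. The signals arrive from distinct directions $\theta_1,\dots,\theta_N\in[-\pi,\pi]$ at sensors in positions $p_1,\dots,p_m\in\mathbb R$, measured in half wavelengths. If the noise is uncorrelated across sensors and with the sources, the array output has covariance

$$\mathbf Y=\mathbf A\mathbf X\mathbf A^*+\mathbf D,\qquad [\mathbf A]_{a,i}=e^{\mathrm i p_a\theta_i},\tag{1}$$

with an unknown diagonal matrix $\mathbf D$. We ask how large $m$ must be for $\mathbf Y$ to determine $N$, the directions and $\mathbf X$.

The two extreme cases are classical. For unrestricted $\mathbf X$, uniqueness results need fewer sources than sensors [1]. For diagonal $\mathbf X$, nested arrays identify on the order of $m^2$ sources [2], and the Cramér–Rao bound in this regime is studied in [3]. This gain comes from the difference co-array, and the co-array description breaks down as soon as two sources are correlated.

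Between the extremes lies the case where $\mathbf X$ has $k$ nonzero entries. Kaplan, Pohl and Lee [4] consider directions on a grid and construct arrays from difference sets. Their uniqueness guarantee needs $m^2\sim k\log N$ and holds with high probability for a randomly drawn sparse matrix. A guarantee of this order for *all* matrices requires a bound $d$ on the number of nonzero entries per row. Under such a bound, Dasarathy et al. [5] recover each fixed $\mathbf X$ with high probability by $\ell_1$ minimization, using $m=O(\sqrt{dN}\log N)$. Their $\mathbf A$ is a random binary matrix rather than the response of an array.

A worst-case result for (1) faces two obstacles.

First, (1) is a two-dimensional harmonic retrieval problem whose samples form a Cartesian product. A square grid of $O(k)$ samples identifies almost every sum of $k$ harmonics [6], but fails when the harmonics lie on a curve of low degree. Sets of $O(k\log k)$ samples identify every such sum [7], but they are not products of two sets of size about $\sqrt k$.

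Secondly, the usual parameter counting argument [8] shows that $O(k)$ samples in *independently chosen* positions suffice. Here the $m^2$ samples have only $m$ design parameters, so this argument stops at $k\sim m$.

Our main result, Theorem 4, overcomes both obstacles. It gives linear arrays with

$$m\le 126\sqrt k+24d+19$$

sensors for which the exact matrix $\mathbf Y$ determines every configuration with at most $k$ nonzero entries in $\mathbf X$ and at most $d$ per row. No logarithmic factor appears, and the order is optimal for $d\le k/3$. In particular, if each of $N$ sources may be correlated with $d-1$ others, the right number of sensors is $\Theta(\sqrt{Nd})$. The arrays are generic members of an explicit family, and the theorem concerns identifiability rather than computation. On a uniform grid, Theorem 3 gives a fully explicit array and an algorithm.

Sec. 2 collects the tools. Sec. 3 shows that a configuration which is invisible to two uniform subarrays lies on curves of low degree, and that this forces many algebraic relations among its steering vectors. In Sec. 4, a theorem of Ax limits the number of such relations. As a result, four uniform subarrays leave only $O(\sqrt k)$ degrees of freedom in the directions of an ambiguity, which is few enough for parameter counting. Sec. 5 gives the lower bounds.

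## 2. NOTATIONS AND TOOLS

**General notations** We fix integers $k,d\ge1$ and put

$$\sigma=\lfloor 2\sqrt k\rfloor,\qquad n=5\sigma+2d,\qquad L=2n+2.$$

The degree of a polynomial is its total degree. The letter $\mathbb K$ denotes an algebraically closed field of characteristic zero, and $(u,v)$ are the coordinates of $\mathbb K^2$.

**Definition 1:** *A* $(k,d)$-scene *consists of finitely many distinct directions in $[-\pi,\pi]$ and a positive semidefinite matrix $\mathbf X$ indexed by them. The matrix has positive diagonal, at most $k$ nonzero entries, and at most $d$ nonzero entries per row.*

*An array* identifies *the $(k,d)$-scenes if two of them which give the same $\mathbf Y$, possibly with different $\mathbf D$, agree up to relabeling. It is* regular *if at every $(k,d)$-scene the map $(\boldsymbol\theta,\mathbf X,\mathbf D)\mapsto\mathbf Y$ has injective differential, where $\mathbf X$ varies over Hermitian matrices with the given support.*

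For Gaussian snapshots with $\mathbf Y$ positive definite, regularity means that the Fisher information is nonsingular.

**Definition 2:** *A nonempty set $T\subset\mathbb K^2$ is* admissible *if it has at most $2k$ points, with at most $2d$ on each horizontal or vertical line. The same term is used for index patterns $\mathcal E\subset\{1,\dots,r\}^2$.*

*A point $P\in T$ is* separated *if some polynomial of degree at most $n$ vanishes on $T\setminus\{P\}$ but not at $P$. A curve is* oblique *if it is irreducible and is not a horizontal or vertical line.*

*Remark 1:* All points of $T$ are separated if and only if the vectors $(u^av^b)_{a+b\le n}$, for $(u,v)\in T$, are linearly independent. Otherwise, the support of a linear dependence is a subset of $T$ in which no point is separated.

*Remark 2:* Suppose that $T\subset(\mathbb K^*)^2$ and

$$\sum_{P=(u,v)\in T}\big(c_P+a\,c'_P+b\,c''_P\big)u^av^b=0\qquad\text{for all }0\le a,b<L.\tag{2}$$

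Then $(c_P,c_P',c_P'')=0$ at every separated point $P$. Indeed, (2) says that the functional $\sum_P(c_P+c_P'u\partial_u+c_P''v\partial_v)|_P$ annihilates all polynomials of degree at most $2n+1$. Apply it to $g^2h$, where $g$ separates $P$ and $h$ is affine. These polynomials vanish with their first derivatives on $T\setminus\{P\}$, and they take arbitrary values and first derivatives at $P$.

**Curves and valuations** We use three standard facts.

(F1) If more than $e^2$ points lie on an irreducible curve $f=0$ of degree $e$, then $f$ can be scaled to have coefficients in the field generated by their coordinates. By Bézout's theorem, the multiples of $f$ are the only polynomials of degree at most $e$ which vanish at these points. So $f$ spans the solution space of a linear system over that field.

(F2) Let $T$ be a set of common zeros of two coprime polynomials of degrees $e,e'\ge1$. Then polynomials of degree at most $e+e'-2$ interpolate arbitrary values on $T$ [9].

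(F3) A real valuation $\operatorname{val}$ extends to the algebraic closure. Suppose a line of slope $-\kappa$ lies weakly below all points $(j,\operatorname{val}a_j)$ and passes through those with indices $j_1<j_2$. Then $\sum_j a_jv^j$ has at least $j_2-j_1$ roots of valuation $\kappa$, counted with multiplicity [10, Ch. II].

The next result is Ax's functional form of Schanuel's conjecture. Applying it to exponentials with generic exponents is an idea known from [12].

**Theorem 1 (Ax [11, Theorem 3]):** *Let $\mathbb M$ be a field of characteristic zero with a set of derivations whose common field of constants is $C$. Let $\ell_1,\dots,\ell_r\in\mathbb M$ be $\mathbb Q$-linearly independent modulo $C$. Let $z_1,\dots,z_r\in\mathbb M^*$ satisfy $\partial z_i=z_i\,\partial\ell_i$ for all the derivations $\partial$. Then*

$$\operatorname{trdeg}_C C(\ell_1,\dots,\ell_r,z_1,\dots,z_r)\ge r+\operatorname{rank}(\partial\ell_i)_{\partial,i}\ge r .$$

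## 3. POINT SETS WITHOUT SEPARATED POINTS

Two uniform subarrays with spacings $q$ and $q'$ see the entry $[\mathbf X]_{i,j}$ as a point mass at $(e^{\mathrm iq\theta_i},e^{-\mathrm iq'\theta_j})$. By Remark 2, a configuration which is invisible to them has no separated point. We begin with a crude form of a classical phenomenon of Cayley–Bacharach type (cf. [9]).

**Lemma 1:** *Let $T\subset\mathbb K^2$ be admissible and without separated points. Then $T$ is covered by oblique curves whose degrees sum to at most $\sigma$, such that each of these curves, of degree $e$, contains more than $3e^2$ points of $T$.*

*Proof:* There are more than $(\sigma+1)^2/2>2k$ monomials of degree at most $\sigma$. So a nonzero polynomial $f$ of least degree vanishing on $T$ has degree at most $\sigma$.

Let $f_1$ be an irreducible factor of $f$, of degree $e$, and let $T_1$ be the set of points of $T$ where $f/f_1\ne0$. By minimality $T_1$ is nonempty, and it lies on the curve $f_1=0$. Suppose a polynomial $h$ is nonzero at exactly one point of $T_1$. Then $hf/f_1$ is nonzero at exactly one point of $T$. Since no point is separated,

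$$\deg h+\sigma-e>n.\tag{3}$$

If $f_1=0$ were a horizontal or vertical line, then $|T_1|\le2d$. A product of at most $2d-1$ affine polynomials would then violate (3). So the curve is oblique.

Suppose that $|T_1|\le3e^2$. Modulo $f_1$, the polynomials of degree at most $4e$ form a space of dimension

$$\binom{4e+2}{2}-\binom{3e+2}{2}=\frac{7e^2+3e}{2}>3e^2 .$$

So one of them vanishes on $T_1$ and is coprime to $f_1$. By (F2) we can take $\deg h\le5e-2$. This violates (3), because $\sigma+4e\le n$. ∎

**Example 1:** For uncorrelated sources and $q=q'$, all points lie on the hyperbola $uv=1$. This is why a single uniform array gains nothing from the diagonal structure of $\mathbf X$.

The next lemma restricts the points of an oblique curve when a valuation is trivial on the first coordinate.

**Lemma 2:** *Let $\operatorname{val}$ be a real valuation on $\mathbb K$ which is trivial on a subfield $F$. Let $T\subset F\times\mathbb K^*$ be a finite subset of an oblique curve of degree $e$. Then there is a set $\Sigma\subset\mathbb R$ with $|\Sigma|\le e$ such that $\operatorname{val}v\in\Sigma$ for all but at most $2e^2$ points $(u,v)\in T$.*

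*Proof:* Write the equation of the curve as $f=\sum_{j=0}^\beta f_j(u)v^j$ with $f_\beta\neq0$. Since the curve is oblique, $1\le\beta\le e$ and $f_0\ne0$, and $f(u,\cdot)$ is a nonzero polynomial for every $u$.

For $f_j\neq0$, let $\gamma_j$ be the least valuation of a coefficient of $f_j$. Then

$$\operatorname{val}f_j(u)\ge\gamma_j\qquad\text{for all }u\in F,\tag{4}$$

and equality holds for all but at most $e$ elements $u$. To see this, divide $f_j$ by a coefficient of valuation $\gamma_j$ and reduce it modulo the maximal ideal. The result is a nonzero polynomial of degree at most $e$, and $F$ embeds in the residue field.

Consider the lower convex hull of the points $(j,\gamma_j)$. It has at most $e$ edges, and their horizontal lengths sum to $\beta$. Let $\Sigma$ consist of the negatives of their slopes. Call an edge *bad* for $u$ if (4) is strict at one of its endpoints. Each edge is bad for at most $2e$ elements $u\in F$.

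By (F3), an edge which is not bad for $u$ gives at least as many roots of $f(u,\cdot)$ as its length, with the corresponding valuation in $\Sigma$. There are at most $\beta$ roots in all. So the number of roots with valuation outside $\Sigma$ is at most the total length of the edges which are bad for $u$. Summing over $u$ gives at most $2e\beta\le2e^2$. ∎

**Corollary 1:** *Let $\operatorname{val}$ and $F$ be as in Lemma 2, and let $T\subset F\times\mathbb K^*$ be admissible. If distinct second coordinates of points of $T$ have distinct valuations, then every point of $T$ is separated.*

*Proof:* Otherwise, Remark 1 and Lemma 1 give an oblique curve of some degree $e$ with more than $3e^2$ points of $T$. By Lemma 2, all but $2e^2$ of them lie on at most $e$ horizontal lines. Each such line meets the curve in at most $e$ points, a contradiction. ∎

For arbitrary directions, the hypothesis of Corollary 1 may fail. The following theorem is the substitute. It says that on a curve with many points, about half of the multiplicatively independent coordinates must be algebraically dependent on the rest.

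**Theorem 2:** *Let $F\subset\mathbb K$ be a subfield, and let $T\subset F\times\mathbb K^*$ be a finite set of more than $3e^2$ points on an oblique curve of degree $e$. Suppose the second coordinates of these points generate a subgroup of rank $\mu$ in $\mathbb K^*/F^*$ and a field of transcendence degree $\tau$ over $F$. Then*

$$2\tau\le\mu+e .$$

*Proof:* Let $G$ be this subgroup and let $F'$ be this field. By (F1), the curve is defined over $F'$, so we may replace $\mathbb K$ by the algebraic closure of $F'$.

Choose a transcendence basis of $F'$ over $F$ among the second coordinates. Give its elements $\mathbb Q$-linearly independent real values, and give $F^*$ the value zero. This defines a monomial valuation, which we extend to $\mathbb K$. It induces a homomorphism $G\to\mathbb R$ whose image has rank at least $\tau$. Its kernel $G_0$ therefore has rank at most $\mu-\tau$.

By Lemma 2, there is $T_0\subset T$ with $|T_0|>e^2$ whose second coordinates lie in at most $e$ cosets of $G_0$. They generate a subgroup of $G$ of rank at most $\mu-\tau+e$. Hence they generate a field $F''$ with

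$$\operatorname{trdeg}_FF''\le\mu-\tau+e .$$

By (F1), the curve has an equation $f$ with coefficients in $F''$. For every $(u,v)\in T$, the element $v$ is a root of the nonzero polynomial $f(u,\cdot)$, which has coefficients in $F''$. So $F'$ is algebraic over $F''$, and $\tau\le\mu-\tau+e$. ∎

## 4. ARRAYS WITH RECOVERY GUARANTEE

We first treat directions on a grid, which is the setting of [4]. Here Corollary 1 suffices. The algorithm is the standard two-dimensional subspace test (cf. [13]). What is new is that, for this array, it never fails.

**Theorem 3:** *Place $m=2L\le40\sqrt k+8d+4$ sensors at*

$$\{1,\dots,L\}\ \cup\ \tfrac1{\sqrt2}\{1,\dots,L\}.$$

*Let $N$ be arbitrary, and let $\theta_j=2\pi j/N$ for the integers $-N/2\le j<N/2$. Then every $\mathbf X\in\mathbb C^{N\times N}$ with at most $k$ nonzero entries, and at most $d$ in each row and column, is determined by the off-diagonal entries of $\mathbf Y$. It can be computed from them with a number of exact arithmetic operations polynomial in $N$, $k$ and $d$.*

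*Proof:* Put $u_i=e^{\mathrm i\theta_i}$ and $v_j=\zeta^{-j}$, where $\zeta=e^{\mathrm i\pi\sqrt2/N}$. The $u_i$ are distinct algebraic numbers, and $\zeta$ is transcendental by the Gelfond–Schneider theorem [14]. The order of vanishing in $\zeta$ is a valuation on $\overline{\mathbb Q}(\zeta)$. It is trivial on $\overline{\mathbb Q}$ and takes distinct values on the $v_j$. By Corollary 1, the vectors

$$\boldsymbol b_{ij}=(u_i^av_j^b)_{a+b\le n}$$

are linearly independent when $(i,j)$ ranges over any admissible pattern.

The entry of $\mathbf Y$ for the sensors at $a+1$ and $(b+1)/\sqrt2$ equals $\sum_{i,j}c_{ij}u_i^av_j^b$, where $c_{ij}=[\mathbf X]_{i,j}u_iv_j$. So we know the Hankel matrix

$$\mathbf H=\sum_{i,j}c_{ij}\,\boldsymbol b_{ij}\boldsymbol b_{ij}^{\mathrm T}.$$

The support of $\mathbf X$ together with any one further pair is admissible. Consequently, $(i,j)$ belongs to the support if and only if $\boldsymbol b_{ij}$ lies in the range of $\mathbf H$. Once the support is known, the $c_{ij}$ are the unique coefficients which represent the column $\sum c_{ij}\boldsymbol b_{ij}$ of $\mathbf H$. ∎

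Off the grid, the directions may be adapted to the sensor positions, and we need a larger array.

**Definition 3:** *Let $M=2L+3\sigma+7$. For $\boldsymbol q=(q_0,\dots,q_3)\in(0,1)^4$ and $\boldsymbol z\in\mathbb R^M$, the array $\mathcal A(\boldsymbol q,\boldsymbol z)$ consists of four uniform subarrays $q_t\{1,\dots,L\}$, for $t=0,\dots,3$, and $M$ free sensors at $z_1,\dots,z_M$.*

**Theorem 4:** *For all $(\boldsymbol q,\boldsymbol z)$ outside a closed set of measure zero, the array $\mathcal A(\boldsymbol q,\boldsymbol z)$ identifies the $(k,d)$-scenes and is regular. Its number of sensors is*

$$m=4L+M\le126\sqrt k+24d+19 .$$

The proof uses two further lemmas. The first treats fixed directions.

**Lemma 3:** *Let $\theta_1,\dots,\theta_r\in[-\pi,\pi]$ be distinct and let $\mathcal E\subset\{1,\dots,r\}^2$ be admissible. For $\boldsymbol p,\boldsymbol p'\in\mathbb R^L$, let $\mathbf B$ be the matrix with rows indexed by $0\le a,b<L$ and with the three columns*

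$$e^{\mathrm i(p_a\theta_i-p'_b\theta_j)},\qquad p_a\,e^{\mathrm i(p_a\theta_i-p'_b\theta_j)},\qquad p'_b\,e^{\mathrm i(p_a\theta_i-p'_b\theta_j)}$$

*for each $(i,j)\in\mathcal E$. Then $\mathbf B$ has full column rank for almost all $(\boldsymbol p,\boldsymbol p')$.*

*Proof:* The finite sums $\sum_\omega c_\omega e^{\mathrm i\omega t}$ with real $\omega$ form an integral domain of functions of $t$. The least occurring frequency $\omega$ defines a valuation on its fraction field, which is trivial on $\mathbb C$. So Corollary 1 applies to the points $(e^{\mathrm i\theta_i/2},e^{-\mathrm it\theta_j})$, for $(i,j)\in\mathcal E$.

By Remark 1, a maximal minor of their evaluation matrix is a nonzero function of $t$. Choose a real $t\ne0$ where it does not vanish. At this value of $t$ all points are distinct and separated. By Remark 2, $\mathbf B$ has full column rank for $p_a=a/2$ and $p'_b=bt$. Thus some maximal minor of $\mathbf B$ is a nonzero analytic function of $(\boldsymbol p,\boldsymbol p')$. ∎

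**Lemma 4:** *Let $R=\mathbb C(\lambda_1,\lambda_2,\lambda_3)$ be a field of rational functions in three variables. Let $V$ be a finite-dimensional $\mathbb C$-subspace of an $R$-vector space, whose span over $R$ has dimension $s$. Then $V^+=V+\lambda_1V+\lambda_2V+\lambda_3V$ satisfies*

$$\dim_{\mathbb C}V^+\ge\dim_{\mathbb C}V+3s .$$

*Proof:* The case $s=0$ is trivial. If $s=1$, we may clear denominators and assume that $V$ consists of polynomials. Let $g\in V$ have maximal degree. Every nontrivial combination of $\lambda_1g,\lambda_2g,\lambda_3g$ has larger degree, which gives the claim.

For $s>1$, choose $0\ne g\in V$. Let $V_1=V\cap Rg$, and let $V_2$ be the image of $V$ modulo $Rg$. Then $V^+\cap Rg$ contains $V_1^+$, and the image of $V^+$ is $V_2^+$. So $\dim V^+\ge\dim V_1^++\dim V_2^+$, and induction on $s$ applies. ∎

*Proof of Theorem 4:*

*Step 1: Ghosts.* A *ghost* of an array with positions $p_1,\dots,p_m$ consists of

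- distinct directions $\theta_1,\dots,\theta_r\in[-\pi,\pi]$,
- a symmetric admissible pattern $\mathcal E\subset\{1,\dots,r\}^2$ in which every index occurs, and
- nonzero triples $(h_{ij},h'_{ij},h''_{ij})\in\mathbb C^3$ for $(i,j)\in\mathcal E$,

such that

$$\sum_{(i,j)\in\mathcal E}\big(h_{ij}+p_ah'_{ij}+p_bh''_{ij}\big)e^{\mathrm i(p_a\theta_i-p_b\theta_j)}=0\qquad\text{for all }a\ne b.\tag{5}$$

Two different scenes with the same $\mathbf Y$ give a ghost. Take $h$ to be the difference of their covariance matrices, written on the union of their directions, and take $h'=h''=0$.

A nonzero vector $(\dot{\boldsymbol\theta},\dot{\mathbf X},\dot{\mathbf D})$ in the kernel of the differential also gives a ghost. Take

$$h_{ij}=[\dot{\mathbf X}]_{i,j},\qquad h'_{ij}=\mathrm i[\mathbf X]_{i,j}\dot\theta_i,\qquad h''_{ij}=-\mathrm i[\mathbf X]_{i,j}\dot\theta_j .$$

If all these vanished, then $\dot{\mathbf X}=0$ and, since $[\mathbf X]_{i,i}>0$, also $\dot{\boldsymbol\theta}=0$. This would force $\dot{\mathbf D}=0$.

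In both cases, $\mathcal E$ is the set of pairs with a nonzero triple, and unused directions are dropped. It is symmetric because the matrices are Hermitian. So it suffices to exclude ghosts.

There are finitely many choices of $r$ and $\mathcal E$. Fix one, and normalize the vector of all triples to have norm one. The ghosts, together with their parameters $(\boldsymbol q,\boldsymbol z)$, form a semianalytic set which is bounded in the ghost variables. Its projection to the parameters is subanalytic, so if the projection has measure zero, then so does its closure [15].

Assume that the projection has positive measure. A semianalytic set is a countable union of analytic submanifolds [15]. By Sard's theorem, the projection is a submersion at some point of one of them. Hence there is an open ball $\Omega$ of parameters on which a ghost can be chosen as a real-analytic function of $(\boldsymbol q,\boldsymbol z)$. We will derive a contradiction.

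Let $\mathbb M$ be the fraction field of the complex-valued real-analytic functions on $\Omega$, and let $\mathbb K$ be its algebraic closure. The partial derivatives are derivations of $\mathbb M$ with field of constants $\mathbb C$. For $t=1,2,3$, define

$$\ell_i=\mathrm iq_0\theta_i,\qquad\lambda_t=q_t/q_0,\qquad u_i=e^{\ell_i},\qquad v_{tj}=e^{-\lambda_t\ell_j}.$$

The $\lambda_t$ are algebraically independent over $\mathbb C$. Let $s$ be the dimension of the span of $\ell_1,\dots,\ell_r$ over $R=\mathbb C(\lambda_1,\lambda_2,\lambda_3)$. The next two steps show that $s\le3\sigma+7$.

*Step 2: The ghost forces algebraic relations.* Consider the $\mathbb Q$-vector spaces

$$E_0=\mathbb C+\sum_i\mathbb Q\ell_i,\qquad E=E_0+\sum_{t,j}\mathbb Q\lambda_t\ell_j .$$

Let $F_0$ be the field generated over $\mathbb C$ by the $u_i$, and let $F$ be the field generated over $F_0$ by the $v_{tj}$. Put

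$$\mu=\dim_{\mathbb Q}E/E_0,\qquad\tau=\operatorname{trdeg}_{F_0}F .$$

Fix $t\in\{1,2,3\}$. Since $q_0,q_t\in(0,1)$, distinct directions give distinct $u_i$ and distinct $v_{tj}$. So

$$T_t=\{(u_i,v_{tj}):(i,j)\in\mathcal E\}\subset(\mathbb K^*)^2$$

is admissible. For the sensors at $q_0(a+1)$ and $q_t(b+1)$, equation (5) takes the form (2), with coefficients

$$(c,c',c'')=u_iv_{tj}\,\big(h_{ij}+q_0h'_{ij}+q_th''_{ij},\ q_0h'_{ij},\ q_th''_{ij}\big)\ne0 .$$

By Remark 2, $T_t$ has no separated point. So Lemma 1 covers it by oblique curves.

List the curves obtained for $t=1,2,3$ in any order, with degrees $e_1,\dots,e_J$. Then $\sum_l e_l\le3\sigma$. Let $F_l$ be obtained from $F_{l-1}$ by adjoining the second coordinates of the points of the corresponding $T_t$ on the $l$-th curve. Let $E_l$ be obtained from $E_{l-1}$ by adjoining their logarithms $-\lambda_t\ell_j$. Every index $j$ occurs as a column index of $\mathcal E$, so $F_J=F$ and $E_J=E$.

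If an integer combination of the new logarithms lies in $E_{l-1}$, then a power of its exponential lies in $F_{l-1}^*$. So the new coordinates have rank at most $\dim_{\mathbb Q}E_l/E_{l-1}$ modulo $F_{l-1}^*$. All first coordinates lie in $F_0$. Theorem 2 therefore gives

$$2\operatorname{trdeg}_{F_{l-1}}F_l\le\dim_{\mathbb Q}E_l/E_{l-1}+e_l .$$

Summing over $l$, we obtain

$$2\tau\le\mu+3\sigma.\tag{6}$$

*Step 3: There are few algebraic relations.* Put $r_0=\dim_{\mathbb Q}E_0/\mathbb C$. Then $\operatorname{trdeg}_{\mathbb C}F_0\le r_0$, and so $\operatorname{trdeg}_{\mathbb C}F\le r_0+\tau$.

Choose a basis of $E/\mathbb C$ among the functions $\ell_i$ and $-\lambda_t\ell_j$. It has $r_0+\mu$ elements, and their exponentials lie in $F$. The elements themselves lie in a field generated by $\lambda_1,\lambda_2,\lambda_3$ and $s$ of the $\ell_i$. Theorem 1 gives $r_0+\mu\le(s+3)+(r_0+\tau)$, that is,

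$$\tau\ge\mu-s-3.\tag{7}$$

Next, let $V$ be the complex span of the $\ell_i$. The complex span of $E$ contains $V^+$, while that of $E_0$ has dimension at most $\dim V+1$. By Lemma 4,

$$\mu\ge\dim V^+-\dim V-1\ge3s-1.\tag{8}$$

Inequalities (6) and (7) give $\mu\le2s+3\sigma+6$. Together with (8), this yields

$$s\le3\sigma+7=M-2L .$$

*Step 4: The free sensors remove the ghost.* Every $\theta_i$ is an $R$-linear combination of $s$ fixed ones among $\theta_1,\dots,\theta_r$. Fix $\boldsymbol q$ such that the corresponding slice of $\Omega$ is nonempty and none of the coefficients has a pole. On this slice, the map $\boldsymbol z\mapsto\boldsymbol\theta$ has Jacobian of rank at most $s$.

Near a point of maximal rank, the constant rank theorem gives a submanifold of dimension at least $M-s\ge2L$ on which $\boldsymbol\theta$ is constant. On this submanifold, some $2L$ of the coordinates $z_1,\dots,z_M$ have independent differentials at a point. So these coordinates take all values in a nonempty open subset of $\mathbb R^{2L}$.

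Split these $2L$ sensors into two groups $\boldsymbol p$ and $\boldsymbol p'$ of size $L$. For one fixed set of directions, (5) now shows that the matrix $\mathbf B$ of Lemma 3 has a nonzero kernel on an open set of pairs $(\boldsymbol p,\boldsymbol p')$. This contradicts Lemma 3.

Finally, $4L+M=6L+3\sigma+7=63\sigma+24d+19$ and $\sigma\le2\sqrt k$. ∎

*Remark 3:* The exceptional set is closed and has measure zero. So there are good arrays with rational positions, and they remain good under small changes of $(\boldsymbol q,\boldsymbol z)$. Nothing is assumed about the rank of $\mathbf X$, so groups of fully coherent sources are covered.

## 5. OPTIMALITY AND LIMITATIONS

The following elementary bounds show that both terms in Theorem 4 are needed.

**Proposition 1:** *Let $3d\le k$. Every array which identifies the $(k,d)$-scenes has $m\ge\max\{\sqrt k,\,d-1\}$, even if $\mathbf D=0$ is known.*

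*Proof:* Fix $k$ directions. The linear map $\mathbf X\mapsto\mathbf A\mathbf X\mathbf A^*$ must be injective on positive diagonal matrices. They form an open subset of a real space of dimension $k$, and the images are Hermitian $m\times m$ matrices. Hence $k\le m^2$.

Now suppose that $m\le d-2$, and fix $m+2$ directions. There is a nonzero $\boldsymbol w\in\ker\mathbf A$ whose first entry is zero. For small $\varepsilon>0$, the matrices

$$\mathbf I\qquad\text{and}\qquad\mathbf I+\varepsilon(\boldsymbol w\boldsymbol e_1^*+\boldsymbol e_1\boldsymbol w^*)$$

are distinct, are positive definite, and give the same $\mathbf Y$. Each has at most $3m+4\le k$ nonzero entries and at most $m+2\le d$ per row. This is a contradiction. ∎

**Corollary 2:** *Let $1\le d\le N$. Consider all scenes of at most $N$ sources in which each source is correlated with at most $d-1$ others. The least number of sensors in a linear array which identifies them lies between $\sqrt{Nd/2}$ and $150\sqrt{Nd}+19$.*

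*Proof:* For the upper bound, apply Theorem 4 with $k=Nd$ and use $d\le\sqrt{Nd}$. For the lower bound, fix the directions and let $\mathbf X$ be block diagonal with $\lfloor N/d\rfloor$ positive definite blocks of size $d$. These matrices form an open subset of a real space of dimension $\lfloor N/d\rfloor d^2\ge Nd/2$. As in Proposition 1, this dimension is at most $m^2$. ∎

The results have the following limitations. They assume an exact covariance matrix and ideal sensors, and the constants have not been optimized. Regularity gives a finite Cramér–Rao bound at each scene with known support. It does not give a noise bound which is uniform over scenes, and in this respect the stability guarantee of [5] for binary sketches is of a different kind. Off the grid, we neither exhibit a specific good parameter $(\boldsymbol q,\boldsymbol z)$ nor give an efficient recovery algorithm. We also leave open whether the order $\sqrt k+d$ is attained by arrays with integer positions, or by arrays in which all positions are generic.
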